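# Nearly instance-optimal estimation of the $L_2$-norm from equality comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar (2026) determined, for every discrete distribution $\mu$, the number of samples needed to estimate $\|\mu\|_2^2$ within a factor $1\pm\varepsilon$. It depends on $\mu$ only through $\|\mu\|_2$ and $\|\mu\|_3$. Over a domain with no structure, an estimator can use its samples only by testing pairs of them for equality. We determine how few such comparisons suffice on each distribution, up to logarithmic factors.

We define an explicit quantity $Q=Q(\mu,\varepsilon)$. For every $\mu$ and $0<\varepsilon\le 1/4$, every estimator makes $\Omega(Q/\log^5 Q)$ comparisons in expectation on $\mu$, even if samples are free. A single estimator with no knowledge of $\mu$ makes $O(Q\log^6 Q)$. The two norms do not determine $Q$: there are distributions on $n$ elements with identical $L_2$- and $L_3$-norms whose values of $Q$ at $\varepsilon=n^{-2}$ differ by a factor $\Theta(n)$.

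## 1 Introduction

The collision norm $\|\mu\|_2^2=\sum_i\mu_i^2$ of a distribution over an unknown domain is estimated by drawing samples and looking for equal pairs. Batu and Canonne [BC17] obtained relative error $\varepsilon$ from $O(1/(\varepsilon^2\|\mu\|_2))$ samples. Adar [Ada26] then proved that the optimal number of samples on each individual $\mu$ is
$$\Theta\left(\frac{1}{\varepsilon\|\mu\|_2}+\frac{t_\mu}{\varepsilon^2}\right),\qquad t_\mu=\frac{\|\mu\|_3^3}{\|\mu\|_2^4}-1 .$$

This bound does not count the work of finding out which samples are equal. Suppose that the samples can be neither sorted nor hashed, as with records that an annotator has to match. The only available operation is then a *comparison*, which tells whether two samples are equal. We ask how far the number of comparisons can be reduced on each distribution.

There are two immediate strategies. Comparing disjoint pairs of samples costs $O(1/(\varepsilon^2\|\mu\|_2^2))$ comparisons. Alternatively, one can run Adar's estimator and compare each new sample with one copy of every element seen so far. On a support of size $n$, this costs at most $n$ comparisons per sample.

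To describe the optimal cost, fix a *center* $b\in[0,1]$. For every $i$ in the support of $\mu$ let
$$a_b(i)=\sqrt{\mu_i}\,|\mu_i-b|,\qquad w_b(i)=\frac{\mu_i(\mu_i-b)^2}{\mu_i+b},$$
and extend both functions to sets by summation. A *plan* is a pair $(b,H)$, where $H$ is a finite subset of the support. Its *setup cost* and *variance* are
$$\mathrm{Set}(b,H)=\frac1{b^2}+\max_{i\in H}\frac1{w_b(i)},\qquad V(b,H)=a_b(H)^2+w_b(\neg H).$$
The term $1/b^2$ is omitted if $b=0$, and an empty maximum is $0$. With $\Delta=\varepsilon\|\mu\|_2^2$, define
$$Q(\mu,\varepsilon)=\frac1\Delta+\inf_{(b,H)}\left\{\mathrm{Set}(b,H)+\frac{V(b,H)}{\Delta^2}\right\}.$$
Informally, a plan locates the elements of $H$ and measures their deviations from $b$ one by one. It treats the other elements in aggregate. The plan $(0,\emptyset)$ corresponds to comparing disjoint pairs.

An *$\varepsilon$-estimator* is an algorithm that, on every discrete distribution $\nu$, outputs a number in $(1\pm\varepsilon)\|\nu\|_2^2$ with probability at least $2/3$.

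**Theorem 1.1 (proved in Section 6).** For every $0<\varepsilon\le1/4$ there is an $\varepsilon$-estimator that, on every discrete $\mu$, makes $O(Q\log^6Q)$ comparisons in expectation, where $Q=Q(\mu,\varepsilon)$.

Our main result is that this can be improved by at most logarithmic factors on any distribution.

**Theorem 1.2 (proved in Section 8).** For every discrete $\mu$ and $0<\varepsilon\le1/4$, every $\varepsilon$-estimator makes $\Omega(Q/\log^5Q)$ comparisons in expectation on $\mu$. The bound holds even for an algorithm that is given $\mu$ explicitly and only has to distinguish it from the distributions $\nu$ with $\|\nu\|_2^2\notin(1\pm3\varepsilon)\|\mu\|_2^2$.

The following family shows that the parameters of the sample complexity do not determine the number of comparisons.

**Theorem 1.3 (proved in Section 9).** Let $s$ be even with $2\le s\le n/2$. Obtain $\mu^{(s)}$ from the uniform distribution on $n$ elements by raising $s/2$ masses and lowering $s/2$ masses, each by $1/(n\sqrt{2s})$. For fixed $n$, all these distributions have the same $L_2$-norm and the same $L_3$-norm. At $\varepsilon=n^{-2}$ their sample complexity is $\Theta(n^3)$, whereas $Q(\mu^{(s)},\varepsilon)=\Theta(sn^3)$.

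For $s=\Theta(n)$, the $O(n^4)$ comparisons made by the direct implementation of Adar's estimator are therefore nearly optimal. For $s=2$, nearly a factor $n$ can be saved.

**Earlier work.** Shah, Choudhury, Karamchandani and Gopalan [SCKG20] studied this query model for finding the mode, following work on clustering with pairwise queries such as [MS17]. Their general lower bound reveals both samples in each comparison. That reduction cannot exceed the sample complexity, so it cannot give Theorem 1.2.

Lee and Valiant [LV21] proved tight adaptive bounds for estimating the fraction of biased coins in a population. Our Lemma 7.2 is in the same spirit. Their coins are drawn independently, whereas a bound for one fixed $\mu$ must handle a fixed, known multiset of coins.

Competing with an algorithm that knows the input up to relabeling is the benchmark of [GKN20]. Recent instance-wise results on collision detection [BGRT26] and weighted sampling [BMP26] use access models in which values are visible. Our upper bound uses Neyman allocation [Ney34] and a randomized choice of accuracy level, as in Levin's work-investment strategy (see [Gol17]) and in [RG15]. We know of no earlier per-instance characterization of the comparisons needed to estimate the collision norm.

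We do not determine whether the logarithmic gap can be closed. We also do not claim that our estimator is unbiased or sample-optimal.

## 2 Preliminaries

**The model.** The input is a hidden sequence $X_1,X_2,\ldots$ of independent samples. A randomized algorithm adaptively chooses pairs $(j,k)$ and learns whether $X_j=X_k$. Its behavior is unchanged if the domain is relabeled. A sample equal to $i$ is a *representative* of $i$. A *probe* of $i$ compares a representative with a fresh sample, and succeeds with probability $\mu_i$.

**Notation.** We write $F=\|\mu\|_2^2$ and $\Delta=\varepsilon F$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The following facts are immediate from the definitions:
$$\begin{aligned}
&w_b(i)\le(\mu_i-b)^2&&\text{always},\\
&w_b(i)\ge(\mu_i-b)^2/3&&\text{if }\mu_i\ge b/2,\\
&b\mu_i/6\le w_b(i)\le b\mu_i,\quad a_b(i)\ge b\sqrt{\mu_i}/2&&\text{if }\mu_i\le b/2 .
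\end{aligned}\tag{1}$$

**Standard tools.** We use the inequalities of Markov, Chebyshev, Chernoff, Bernstein and Pinsker, and Hoeffding's maximal inequality. We also use the chain rule for KL-divergence and the bound $D_{\rm KL}(\rho\|\rho')\le\sum_x(\rho(x)-\rho'(x))^2/\rho'(x)$. The median of $L$ independent copies of an unbiased estimator is within two standard deviations of its mean with probability $1-e^{-\Omega(L)}$.

## 3 Non-technical overview

**Upper bound.** Once we have a representative of $i$, we can probe it as often as we like. Estimating $(\mu_i-b)^2$ from $n$ probes gives variance about $a_b(i)^2/n$. The best division of $q$ probes among the elements of $H$ then gives variance $a_b(H)^2/q$.

A positive center helps when most masses are close to it. To use it, we need representatives of about $1/b$ elements, and collecting them costs about $1/b^2$ comparisons. The quantity $w_b(i)$ is roughly the probability, per comparison, of discovering $i$ as an element whose mass differs from $b$. Elements with $w_b(i)\ll1/q$ cannot all be discovered. We extrapolate from those that are, and each contributes $w_b(i)/q$ to the variance.

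**Lower bound.** Negative answers make the samples dependent, and revealing the samples would give away too much. We instead give each sample two candidate values, whose law does not depend on the hypothesis. A coin attached to the first candidate decides which of them is the true value. Most comparisons involve disjoint candidate sets and need no coin flip. This turns a comparison algorithm into a procedure that flips few coins.

We then perturb $\mu$ in three ways: changing many masses slightly, deleting a few elements that are hard to discover, and erasing a few deviations that are hard to discover. If no such perturbation changes the norm by much, then $\mu$ has a cheap plan.

## 4 Technical overview

### 4.1 The upper bound

The estimator works in rounds with budgets $q=4,16,64,\ldots$. Let $L=\lceil C\log q\rceil$ for a large constant $C$. *With high probability* means with failure probability $\mathrm{poly}(q,L)\,e^{-\Omega(L)}$. A center is *admissible* if $b=0$ or $4/\sqrt q\le b\le1$.

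**Lemma 4.1.** For admissible $b$, procedure $\mathsf{Interval}(q,b)$ makes $O(qL^4)$ comparisons in expectation and returns a pair $(Z,R)$ with the following properties.

- With high probability, $|Z-F|\le R$.
- For every fixed finite $H$ on which $w_b\ge5/q$, with high probability $R\lesssim\sqrt{L\,V(b,H)/q}+1/q$.

The first guarantee holds for every admissible center, so it is safe to try several.

**Lemma 4.2.** Procedure $\mathsf{Centers}(q)$ makes $qL$ comparisons and returns at most $L+1$ admissible centers. Let $(b,H)$ be a plan for which $\mathrm{Set}(b,H)/q$ is at most a sufficiently small constant. With high probability, some returned center $b'$ has a finite set $H'$ on which $w_{b'}\ge5/q$, and for which $V(b',H')\lesssim V(b,H)+1/q$.

### 4.2 The lower bound

Call $\nu$ *far* if $|\|\nu\|_2^2-F|>3\Delta$. A *$q$-tester* for $\mu$ always makes at most $q$ comparisons, accepts $\mu$ with probability at least $0.99$, and accepts each far distribution with probability at most $0.01$. Far distributions exist when $\varepsilon\le1/4$, so $q\ge1$.

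**Lemma 4.3.** If $0<\varepsilon\le 1/4$ and $\mu$ has a $q$-tester, then $Q(\mu,\varepsilon)\lesssim q\log^5(2q)$.

## 5 Estimating around a given center

This section proves Lemma 4.1. Put
$$\tau=q^{-1/2},\qquad\theta=\max\{b,\tau\},\qquad K=\lceil L/\theta\rceil,\qquad d_i=\mu_i-b .$$
Note that $q\theta^2\ge1$. For $0\le\ell\le\ell^*=\lceil\log_2K\rceil$, let $n_\ell=\lceil2^\ell q\theta\rceil$ and $\sigma_\ell=2^{-\ell/2}\tau$.

### 5.1 The table and the pilot estimates

The procedure draws $Ln_0\ge K$ samples and compares each with a table of representatives. A new element is inserted whenever the table has fewer than $K$ entries.

For a table element $i$, the *pilot* $m_{i,\ell}$ is the fraction of successes in $Ln_\ell$ probes. All pilots with $\ell=0$ are computed. The others are computed and stored when first requested, but in the analysis we regard them as drawn in advance. The table and the level-$0$ pilots cost $O(qL^2)$ comparisons.

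Let $A$ consist of the table elements with $m_{i,0}\ge1/(4q\theta)$. The *level* $\ell(i)$ of $i\in A$ is the least $\ell\le\ell^*$ with $|m_{i,\ell}-b|\ge\sigma_\ell$, or $\infty$ if there is none. Put
$$A_0=\{i:\ell(i)=0\},\quad A_1=\{i:1\le\ell(i)<\infty\},\quad\hat a_i=\sqrt{m_{i,0}}\,|m_{i,0}-b|,\quad\hat a=\sum_{i\in A_0}\hat a_i .$$

**Lemma 5.1.** With high probability, the following hold.

1. $A$ contains every element of mass at least $\theta/2$, and every table element of mass at least $1/(2q\theta)$.
2. For $i\in A$ and $\ell\le\ell^*$: if $\ell(i)>\ell$ then $|d_i|\le2\sigma_\ell$, and if $\ell(i)=\ell$ then $\mu_i/n_\ell\le16d_i^2$.
3. For $i\in A_0$, $\hat a_i\asymp a_b(i)$.

*Proof.* With high probability, all elements of mass at least $\theta/2$ occur among the first $K$ samples. By Bernstein's inequality, with high probability all pilots satisfy
$$|m_{i,\ell}-\mu_i|\le\tfrac1{100}\left(\sqrt{\mu_i/n_\ell}+1/n_\ell\right).$$
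This gives item 1, since $\theta/2\ge1/(2q\theta)$. It also shows that every $i\in A$ has $\mu_i\ge1/(8q\theta)$ and $m_{i,0}\asymp\mu_i$.

We have $1/n_\ell\le\sigma_\ell^2/\theta\le\sigma_\ell\le\theta$. If $\mu_i\le4\theta$, then $\mu_i/n_\ell\le4\sigma_\ell^2$. Otherwise $|d_i|\ge3\mu_i/4$ and $\mu_i/n_\ell\le\mu_i^2\le2d_i^2$. In both cases
$$|m_{i,\ell}-\mu_i|\le\max\{|d_i|,\sigma_\ell\}/10 .$$
Hence $\ell(i)>\ell$ implies $|d_i|\le2\sigma_\ell$. Likewise, $\ell(i)=\ell$ implies $|d_i|\ge\sigma_\ell/2$ and $|m_{i,\ell}-b|\asymp|d_i|$. Items 2 and 3 follow. ∎

### 5.2 The estimate

Condition on the table and all pilots, and assume the conclusions of Lemma 5.1. Define
$$S_0=\sum_{i\in A_0}d_i^2,\qquad S_1=\sum_{i\in A_1}d_i^2,\qquad S_2=b\,\mu(\neg A),\qquad S_3=\sum_{i\notin A}\mu_i^2 .$$
The elements of level $\infty$ have $\sum d_i^2\le4K\sigma_{\ell^*}^2\le4/q$. Since $\mu_i^2=d_i^2+2b\mu_i-b^2$,
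$$F=2b-b^2|A|+S_0+S_1-2S_2+S_3\pm4/q .\tag{2}$$

Let $\Gamma(i,n)=(m'-b)(m''-b)$, where $m'$ and $m''$ are the success fractions in two fresh batches of $n$ probes of $i$. Its mean is $d_i^2$ and its variance is at most $2d_i^2\mu_i/n+\mu_i^2/n^2$. For $n\ge n_{\ell(i)}$, Lemma 5.1(2) therefore gives
$$\mathrm{Var}[\Gamma(i,n)]\lesssim a_b(i)^2/n\lesssim d_i^4 .$$
We use the following unbiased estimators.

- **For $S_0$.** Sum $\Gamma(i,n_0+\lceil q\hat a_i/\hat a\rceil)$ over $i\in A_0$. The variance is $O(\hat a^2/q)$ and the cost is $O(qL)$.

- **For $S_1$.** Each $i\in A\setminus A_0$ independently draws an integer $g_i\ge0$ with $\Pr[g_i\ge\ell]=2^{-\ell}$, and inspects its pilots up to level $\min\{g_i,\ell^*\}$. It contributes $2^{\ell(i)}\Gamma(i,n_{\ell(i)})$ if $\ell(i)\le g_i$, and $0$ otherwise. For $i\in A_1$, the second moment of the contribution is $O(2^{\ell(i)}d_i^4)=O(d_i^2/q)$, because $|d_i|\le2\sigma_{\ell(i)-1}$. So the variance is $O(S_1/q)$. The expected cost is $O(K\sum_\ell2^{-\ell}Ln_\ell)=O(qL^3)$.

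- **For $S_2$.** Look up $n_0$ fresh samples in $A$, and multiply the fraction not found by $b$. The variance is at most $S_2/q$ and the cost is $O(qL)$.

- **For $S_3$.** Draw a batch of $n=\lceil2/\theta\rceil$ samples, compare all pairs, and look up each sample in $A$. The fraction of pairs that collide outside $A$ has mean $S_3$. Only overlapping pairs are correlated, so its variance is $O(S_3/n^2+\sum_{i\notin A}\mu_i^3/n)$. This is $O(\theta^2S_3)$ by Lemma 5.1(1). Averaging $\lceil q\theta^2\rceil$ batches gives variance $O(S_3/q)$ at cost $O(qL)$.

Let $\hat S_j$ be the median of $L$ independent copies of the estimator for $S_j$. The procedure returns
$$Z=2b-b^2|A|+\hat S_0+\hat S_1-2\hat S_2+\hat S_3,\qquad R=C'\tau\left(\hat a+\sqrt{|\hat S_1|+|\hat S_2|+|\hat S_3|}+\tau\right),$$
where $C'$ is a large constant.

### 5.3 Proof of Lemma 4.1

The cost bounds above hold whether or not the pilots are accurate, and they add up to $O(qL^4)$.

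With high probability, $|\hat S_0-S_0|\lesssim\hat a\tau$ and $|\hat S_j-S_j|\lesssim\tau\sqrt{S_j}$ for $j=1,2,3$. The latter implies $|\hat S_j|+\tau^2\asymp S_j+\tau^2$. Together with (2), this gives $|Z-F|\le R$.

Now fix $H$ as in the lemma and write $V=V(b,H)$. It remains to show that $\hat a^2+S_1+S_2+S_3\lesssim LV$ with high probability. By Cauchy–Schwarz,
$$a_b(A\setminus H)^2\le w_b(\neg H)\sum_{i\in A}(\mu_i+b)\lesssim LV,$$
so $\hat a^2\lesssim LV$. Every $i\in A_1$ has $|d_i|\le2\tau$. Hence $i\notin H$, and $\mu_i\ge b/2$ by admissibility. By (1), $S_1\le3V$. If $b=0$, then $H\subseteq A$, so $S_3\le V$ and $S_2=0$.

Suppose that $b>0$. Then $\theta=b$ and $S_3\le S_2$. Let $H^-=\{i\in H:\mu_i<b/2\}$. Let $G$ consist of all elements of mass at least $b/2$, together with the $\lceil1/b\rceil$ heaviest elements of $H^-$ (or all of $H^-$, if it is smaller). Then $|G|\le4/b$, and by (1) every mass in $G$ is at least $1/(qb)$.

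Each $i\in H^-\setminus G$ has $\sqrt{\mu_i}\le b\sum_{j\in H^-}\sqrt{\mu_j}$. Using (1) again,
$$b\,\mu(\neg G)\le b^2\Big(\sum_{j\in H^-}\sqrt{\mu_j}\Big)^2+6w_b(\neg H)\le6V .$$

We claim that $\mu(G\setminus A)\le\mu(\neg G)$ with high probability. As long as the part of $G$ outside the table has mass greater than $\mu(\neg G)$, the next new element belongs to $G$ with probability at least $1/2$. Since $|G|\le K/4$, the table fills up in this state with probability $e^{-\Omega(K)}$. A table that never fills up contains every sampled element, and with high probability all of $G$ is sampled. Finally, Lemma 5.1(1) keeps in $A$ every table element that belongs to $G$. This proves the claim, and so $S_2\le12V$. ∎

## 6 Finding a center, and the top-level algorithm

Procedure $\mathsf{Centers}(q)$ draws $L$ samples and probes each of them $q$ times. It returns $0$ and all the success fractions that are admissible.

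*Proof of Lemma 4.2.* If $b=0$, take the given plan. Assume $b>0$, write $V=V(b,H)$, and let $\alpha$ be a small constant.

Suppose first that $V\ge\alpha b$. Take $b'=0$ and $H'=\{i\in H:\mu_i\ge2b\}$. Elements of mass at least $2b$ satisfy $a_0\le2a_b$ and $w_b\le w_0\le6w_b$. The others contribute at most $2b\lesssim V$ to $w_0$, as required.

Suppose now that $V<\alpha b$, and put $\eta=10\sqrt{b(V+1/q)}$. Since $\alpha$ and $1/(qb^2)$ are small, $\eta\le b/10$. If $|\mu_i-b|>\eta$, then $\mu_i+b\le3b|\mu_i-b|/\eta$, and therefore
$$a_b(i)\ge\frac{\mu_i\eta}{\sqrt{3b}},\qquad w_b(i)\ge\frac{\mu_i\eta^2}{3b}.$$
Summing the first inequality inside $H$ and the second outside it, these elements have total mass at most $\sqrt{3bV}/\eta+3bV/\eta^2<1/4$. By Chebyshev's inequality, each of the $L$ fractions is then within $2\eta$ of $b$ with probability at least $1/2$. With high probability some fraction $b'$ is this close, and it is then admissible.

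Let $H'=\{i\in H:|\mu_i-b|\ge4\eta\}$. Elements with $|\mu_i-b|\ge4\eta$ have $a_{b'}\asymp a_b$ and $w_{b'}\asymp w_b$. The others contribute at most $36\eta^2/b'\lesssim V+1/q$ to $w_{b'}$. ∎

**The top-level algorithm.** For $q=4,16,64,\ldots$, run $\mathsf{Interval}(q,b')$ for every $b'$ returned by $\mathsf{Centers}(q)$. As soon as a call returns a pair with $R\le\varepsilon Z/2$, output $Z$.

*Proof of Theorem 1.1.* Take a plan with $\mathrm{Set}(b,H)+V(b,H)/\Delta^2\le2Q$. Choose the constant in $L$ so that the guarantees used in round $q$ fail with total probability at most $q^{-2}$. With probability at least $14/15$, all calls satisfy $|Z-F|\le R$. The stopping condition then gives $Z\le2F$ and $|Z-F|\le\varepsilon F$.

Let $q$ be at least a large constant times $Q\log Q$. By Lemmas 4.1 and 4.2, with probability at least $1-q^{-2}$ some call in round $q$ has
$$|Z-F|\le R\lesssim\Delta\sqrt{LQ/q}+\sqrt L/q .$$
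Since $1/\Delta\le Q$, this gives $R\le\Delta/4$, and the algorithm stops. Round $q$ costs $O(q\log^5q)$ in expectation. The rounds up to this threshold thus cost $O(Q\log^6Q)$, and the later rounds contribute a convergent series. ∎

## 7 Tools for the lower bound

### 7.1 Reservoirs

Add infinitely many elements of mass zero to the domain. Let $c>0$ be a median of $\mu_X$ for $X\sim\mu$, and put
$$D=\{i:0<\mu_i\le c\},\qquad M=\{i:c\le\mu_i\le8c\},\qquad U=\{i:\mu_i>8c\}.$$
Then $\mu(D)\ge1/2$ and $\mu(M)+\mu(U)\ge1/2$.

A *reservoir* is a set $B\subseteq D\cup M$ with $\mu(B)\ge1/5$. We write $\phi$ for $\mu$ conditioned on $B$, so that $\|\phi\|_\infty\le40c$, and we put $b_B=\sum_i\phi_i\mu_i$. For a perturbation $\delta$ with sum $\bar\delta$, let $\mu^\delta=\mu+\delta-\bar\delta\phi$. Then
$$\|\mu^\delta\|_2^2-F=2\sum_i\delta_i(\mu_i-b_B)+\|\delta-\bar\delta\phi\|_2^2 .\tag{3}$$
If $\delta$ vanishes on $B$, this becomes
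$$\|\mu^\delta\|_2^2-F=\sum_i\left[(\mu_i+\delta_i-b_B)^2-(\mu_i-b_B)^2\right]+\bar\delta^{\,2}\|\phi\|_2^2 .\tag{4}$$

### 7.2 From comparisons to coin flips

A *slack* is a vector $\kappa\ge0$ with sum $\bar\kappa\le1/10$. Given a reservoir and a slack, let $\lambda=\mu^\kappa$. This is a distribution with $\mu/2+\kappa\le\lambda\le\mu+\kappa$.

Attach to each element $u$ a coin with heads probability, or *bias*, $p_u$. Draw $Y\sim\lambda$ and $Y'\sim\phi$ independently, flip coin $Y$, and output $Y$ on heads and $Y'$ on tails. Call the resulting distribution $\nu_p$. Direct substitution shows that
$$p_u=1-\frac{\kappa_u-\delta_u}{\lambda_u}\quad\text{gives}\quad\nu_p=\mu^\delta,\tag{5}$$
provided that $\delta$ is supported on the support of $\lambda$ and these biases lie in $[0,1]$.

**Lemma 7.1.** Consider an algorithm that makes at most $q$ comparisons. Its run on $\nu_p$ can be simulated by a procedure that knows $\lambda$ and $\phi$ and accesses $p$ only by flipping coins. For every $p$, the numbers $N_u$ of flips satisfy:

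- **(a)** for every $f\ge0$, $\ \mathbb E\sum_uf_uN_u\lesssim q\left(\sup_u\lambda_uf_u+c\sum_u\lambda_uf_u\right)$;
- **(b)** for every $u\notin B$, $\ \Pr[N_u>0]\lesssim q\lambda_u(\lambda_u+c)$.

*Proof.* Fix the random bits of the algorithm. We may assume that it never repeats a comparison or compares a sample with itself. Give each sample $j$ an independent candidate pair $(Y_j,Y'_j)\sim\lambda\times\phi$. Samples are initially *closed*. *Opening* $j$ flips coin $Y_j$ and so determines $X_j$.

Let $m=\lfloor1/(160c)\rfloor$. A comparison $(j,k)$ is answered in two steps.

1. Open each of $j,k$ that is closed and has taken part in $m$ earlier comparisons.
2. If $\{Y_j,Y'_j\}$ and $\{Y_k,Y'_k\}$ are disjoint, answer "different". Otherwise open whichever of the two samples are closed, and answer according to $X_j$ and $X_k$.

The answers are truthful for independent samples from $\nu_p$, since we have only postponed the flips.

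Let the *history* consist of the results of the disjointness tests, and the pairs and flips of the opened samples. It determines the next comparison. Given the history and all other pairs, the pair of a closed sample is conditioned only on avoiding a set $S$ of at most $2m$ elements. We have
$$\phi(\neg S)\ge1-80mc\ge\tfrac12,\qquad\lambda(\neg S)\ge\tfrac12\mu(D\setminus S)\ge\tfrac12\left(\tfrac12-2mc\right)\ge\tfrac15 .$$
So the conditional law of that pair has density at most $10$ with respect to $\lambda\times\phi$. Two closed samples that have not been compared share no constraint. Given the history and the remaining pairs, their joint density is therefore at most $100$.

Step 1 opens at most $2q/(m+1)\le320qc$ samples. Each opening contributes at most $10\sum_u\lambda_uf_u$ to (a) and at most $10\lambda_u$ to (b).

In step 2, a closed sample $j$ is opened only if $Y_j$ or $Y'_j$ is one of the two candidates of $k$. Conditioning on those candidates, its contribution to (a) is at most $10(2\sup_u\lambda_uf_u+80c\sum_u\lambda_uf_u)$. This proves (a).

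Suppose that step 2 flips coin $u\notin B$ for the first time, by opening $j$. Then $Y_j=u$, and there are two possibilities. The first is that $Y'_j$ is a candidate of $k$, which together with $Y_j=u$ has probability at most $800c\lambda_u$. The second is that $Y_k=u$ and $k$ is also closed, which has probability at most $100\lambda_u^2$. Summing over the comparisons proves (b). ∎

### 7.3 Hidden coins

Consider $k$ coins that include $s$ disjoint *blocks* of $r$ coins each. A block has one *special* coin and $r-1$ *decoys*. The decoys of a block have a common bias, which may vary between blocks. *Resetting* a block gives its special coin the bias of its decoys.

**Lemma 7.2 (technical lemma).** Let $r\ge C_1\log_2(2k)$ be even, where $C_1$ is a large absolute constant, and let $0<\beta\le1/200$. A procedure receives the $k$ coins in uniformly random order and makes a bounded number of adaptive flips. Assume one of the following:

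- **(i)** it flips at most $\beta k$ distinct coins;
- **(ii)** all biases lie in a subinterval of $[1/20,19/20]$ of length $\zeta>0$, and it makes at most $\beta k/(r\zeta^2)$ flips.

Suppose that it accepts with probability at least $0.9$ when no block is reset, and with probability at most $0.1$ whenever at least $h\ge1$ blocks are reset. Then $s\lesssim h+\beta rh^2$.

### 7.4 Deferred proof of the technical lemma

Let $t=0$ in case (i), and $t=\lfloor1/(r\zeta^2)\rfloor$ in case (ii). A position becomes *exposed* just before its $(t+1)$st flip, and its earlier flips are *blind*. At most $\beta k$ positions become exposed. We *abort* the run as soon as either of the following occurs:

- the blind flips of some position have likelihoods differing by more than a factor $2$ under two of the $k$ biases;
- $r/2$ positions of one block are exposed.

**The run without resets.** The first event is possible only in case (ii). Suppose that a coin of bias $p$ shows $x$ heads in $n\le t$ flips. The derivative of the log-likelihood at bias $y$ is $(x-ny)/(y(1-y))$. Hence every log-likelihood ratio is $O(\zeta|x-np|+t\zeta^2)$. Since $t\zeta^2\le1/r$, Hoeffding's maximal inequality bounds the probability of the first event by $2ke^{-\Omega(r)}\le0.01$.

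Consider an observer who sees the flips and learns the identity of each exposed coin. Before an abort, exchanging two unexposed coins changes the posterior weight of an arrangement by a factor of at most $4$. A given unexposed position therefore holds a given coin with conditional probability at most $4/(k-\beta k)\le5/k$. This has three consequences for the run up to an abort.

- The expected number of exposures of block coins is at most $5\beta rs$.
- In case (ii), the expected number of blind flips of block coins is at most $5\beta s/\zeta^2$.
- A given block has $r/2$ exposures with probability at most $\binom{\lfloor\beta k\rfloor}{r/2}(5r/k)^{r/2}\le(10e\beta)^{r/2}\le2^{-r}$.

In particular, the probability of an abort is at most $0.02$.

**Random resets.** Put $\pi=100h/s$. If $\pi>1/8$, then $s\lesssim h$ and we are done. Otherwise let $P$ be the experiment without resets, and let $P'$ reset each block independently with probability $\pi$.

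Consider a second observer. This observer is told the set of positions of each block, the position of every other coin, and the random bits of the procedure. It sees the flips, and at each exposure it learns whether the position holds a special coin that has not been reset. Its view determines both abort conditions, and we end the view at an abort. Given the view, the blocks are independent under both $P$ and $P'$.

The next observation can have different laws under $P$ and $P'$ only at an unexposed position of a block whose special coin has not been found. For each unexposed position $u$ of that block, let $z_u\in[1/2,2]$ be the special-to-decoy likelihood ratio of its blind flips. Then $z=\frac1r\sum_uz_u\ge1/4$. Under $P'$, the conditional probability that the block is reset is
$$\pi'=\frac{\pi}{\pi+(1-\pi)z}\le4\pi\le\frac12 .$$

Let $\rho$ be the law of the observation under $P$, and $\rho_0$ its law for a decoy. Its law under $P'$ is $(1-\pi')\rho+\pi'\rho_0$. Its contribution to the KL-divergence is therefore at most
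$$32\pi^2\sum_x\frac{(\rho(x)-\rho_0(x))^2}{\rho(x)} .$$
For a blind flip, the sum is $O(\zeta^2)$. For an exposure of $u$, it is $\gamma/(1-\gamma)\le1$, where $\gamma=z_u/(rz)\le8/r$. By the chain rule and the expectations above, the two views satisfy
$$D_{\rm KL}(P\|P')\lesssim\pi^2\beta rs\lesssim\beta rh^2/s .$$

Under $P'$, at least $h$ blocks are reset with probability at least $0.98$, by Chebyshev's inequality. Acceptance without an abort thus has probability at least $0.88$ under $P$ and at most $0.12$ under $P'$. Pinsker's inequality gives $\beta rh^2/s\gtrsim1$. ∎

## 8 An $\Omega(Q/\log^5Q)$ lower bound

Fix a $q$-tester for $\mu$.

### 8.1 Small changes of mass

**Lemma 8.1.** Let $B$ be a reservoir and let $z\ge q$. Suppose that
$$0\le\delta_i\le\mu_i,\qquad z\sup_i\frac{\delta_i^2}{\mu_i}\le1,\qquad zc\sum_i\frac{\delta_i^2}{\mu_i}\le1 .$$
Then $\sum_i\delta_i|\mu_i-b_B|\lesssim\Delta$. In particular, if all masses in a set $T$ are at least $1/z$, then
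$$a_{b_B}(T)^2\lesssim z\Delta^2(1+c|T|).\tag{6}$$

*Proof.* Use the slack $\kappa=\mu/10$. The coins that represent $\mu$ in (5) have tails probabilities in $[1/11,1/6]$. Perturb by $\delta'_i=\alpha\delta_i\,\mathrm{sign}(\mu_i-b_B)$, for a small constant $\alpha$. One flip of coin $i$ contributes $O(\alpha^2\delta_i^2/\mu_i^2)$ to the KL-divergence. By Lemma 7.1(a), the total divergence is $O(\alpha^2)$.

So the tester accepts $\mu^{\delta'}$ with probability greater than $1/2$, and $\mu^{\delta'}$ is not far. By (3), $2\alpha\sum_i\delta_i|\mu_i-b_B|\le3\Delta$. For (6), take $\delta_i=\sqrt{\mu_i/(z(1+c|T|))}$ on $T$ and zero elsewhere. ∎

**Lemma 8.2.** $q\Delta\gtrsim1$.

*Proof.* Let $x>0$ solve $qx(x+c)=\alpha$, for a small constant $\alpha\le1/100$. Take a reservoir $B$, and put slack $y\in(0,x]$ on one element $u$ of mass zero. The bias $p_u=0$ gives $\mu$, while $p_u=1$ moves mass $y$ from $B$ to $u$. By Lemma 7.1(b), this coin is flipped with probability $O(\alpha)$. So the second distribution is not far, and (3) gives
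$$\left|y^2(1+\|\phi\|_2^2)-2yb_B\right|\le3\Delta .$$

If $x\ge4c$, take $B=D$ and $y=x$. Then $3\Delta\ge x^2/2\gtrsim1/q$.

If $x<4c$, then $xc\gtrsim1/q$ and $c\gtrsim q^{-1/2}$. When $\mu(M)\ge1/4$, take $B=M$ and $y=x/8$, which gives $3\Delta\ge yc\gtrsim1/q$. Otherwise $\mu(U)\ge1/4$. Lemma 8.1 with $B=D$, $z=q$ and $\delta_i=\mu_i/\sqrt q$ on $U$ then gives $\Delta\gtrsim c/\sqrt q\gtrsim1/q$. ∎

### 8.2 Elements and deviations that are hard to discover

For the rest of this section put
$$r=2\lceil C_0\log_2(2q)\rceil,\qquad\hat q=r^3q,\qquad\tau=\hat q^{-1/2},\qquad E=\hat q\Delta^2,$$
where $C_0$ is a sufficiently large constant. Then $r\ge C_1\log_2(2\hat q)$. The implied constants in Lemmas 8.3 and 8.4 do not depend on $C_0$, so quantities that are $O(1/r)$ can be made as small as needed. By Lemma 8.2,
$$\tau^2\lesssim\Delta\lesssim q\Delta^2\le E .\tag{7}$$

Both lemmas choose the slack so that $\lambda$ is constant on a set $J$ disjoint from the reservoir. Permuting the coins of $J$ then only relabels $\nu_p$. Hence we may give these coins to the simulation in random order without changing its acceptance probability. All other coins have the known bias $1$.

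**Lemma 8.3.** Let all masses in $T$ lie in $(x/2,x]$, where $x\ge\tau^2$ and $v=x(x+c)\le10^6\tau^2$. Assume one of the following:

- $T\subseteq U$;
- some reservoir $B$ disjoint from $T$ has $b_B\ge c$ and $b_B\ge\max_{i\in T}\mu_i$.

Then $|T|\,v\lesssim E$.

*Proof.* In the first case use $B=D$. By (4), deleting $W\subseteq T$ and giving its mass to $B$ changes the collision norm by
$$\sum_{i\in W}\mu_i(2b_B-\mu_i)+\mu(W)^2\|\phi\|_2^2 .$$
In the first case $b_B\le c$ and $\|\phi\|_2^2\le2c$, so this is at most $-\frac12\sum_{i\in W}\mu_i^2$. In the second case it is at least $b_B\mu(W)$. Either way its absolute value is $\Omega(|W|v)$. By (7), there is an integer $h\lesssim\Delta/v$ such that deleting $h$ or more elements gives a far distribution.

Assume $T\neq\emptyset$. We have $x\le10^3\tau\le1/(10r)$ and $|T|\le2/x$. Hence
$$s=\min\{|T|,\lfloor1/(10rx)\rfloor\}\gtrsim|T|/r .$$
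Choose $s$ elements of $T$ as special, and give each of them $r-1$ decoys of mass zero. Let $J$ be the set of these $k=rs\le\hat q$ elements. Put slack $x-\mu_u$ on each $u\in J$, so that $\lambda_u=x$. Resetting a block deletes its special element.

By Lemma 7.1(b), the expected number of distinct coins of $J$ that are flipped is $O(qvk)$. Make the simulation reject rather than exceed $100$ times this bound. This loses at most $0.01$ in acceptance probability. Lemma 7.2(i) now applies with $\beta=O(qv)=O(r^{-3})$, and gives
$$sv\lesssim\Delta+rq\Delta^2\lesssim rq\Delta^2 .$$
So $|T|v\lesssim r^2q\Delta^2\le E$. ∎

**Lemma 8.4.** Assume that $\mu(M)\ge1/4$ and $c>100\tau$, and put $b=b_M\in[c,8c]$. Let $0<d\le4\tau$, and suppose that $d<|\mu_i-b|\le2d$ for all $i\in T$. Then $|T|\,d^2\lesssim rE$.

*Proof.* Write $s=|T|$ and assume $s\ge1$. All masses in $T$ are at least $c/2$, so $s\le2/c$. By (6), any set $S$ of elements with $\mu_i\ge c/2$ and $|\mu_i-b|\ge d/2$ satisfies
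$$|S|^2cd^2\lesssim E .$$
If $src>10^{-4}$, taking $S=T$ proves the lemma. Note that $|M|\ge1/(32c)$. If half the elements of $M$ deviate from $b$ by more than $d/2$, taking them as $S$ gives $d^2/c\lesssim E$, which also suffices. Assume from now on that neither case holds.

*The coins.* Choose $n=\lfloor10^{-3}/c\rfloor\ge10sr$ elements of $M$ with masses within $d/2$ of $b$, and call them *central*. Let $J$ consist of these elements and $T$. Its size $k$ satisfies $k\asymp1/c$ and $k\le2n\le\hat q$. Put slack $10c-\mu_u$ on each $u\in J$.

Both the total slack and $\mu(J)$ are at most $1/50$. Hence $B=M\setminus J$ is a reservoir, and
$$|b_B-b|\le2d\,\mu(J)/\mu(B)\le d/5 .$$
On $J$ we have $\lambda_u=10c$. The biases $\mu_u/(10c)$ lie in a subinterval of $[1/20,19/20]$ of length $\zeta=2d/(5c)$. By Lemma 7.1(a), the coins of $J$ are flipped $O(qc)$ times in expectation, whatever their biases are.

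*The blocks.* Sort the central elements by mass, and form $\lfloor n/(r-1)\rfloor\ge2s$ groups of $r-1$ consecutive elements. The ranges of the masses in these groups have total length at most $d$. So we can choose $s$ groups whose ranges have length $O(dr/n)=O(drc)$. Replace the masses in each chosen group by their average, and call the result $\mu'$.

Each bias changes by $O(dr)$. The divergence between the simulations on $\mu$ and $\mu'$ is therefore $O(qcd^2r^2)=O(1/r)$, and the tester accepts $\mu'$ with probability at least $0.95$. Each chosen group now serves as the decoys for one element of $T$.

*The effect of resets.* Start from $\mu'$, reset $j$ blocks, and compare the result with $\mu$ using (4). Averaging a group does not increase the sum in (4). A reset moves a mass from distance at least $0.8d$ from $b_B$ to distance at most $0.7d$. Also $|\bar\delta|\le3dj$ and $jc\le10^{-4}$. The collision norm thus changes by at most
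$$-0.15\,jd^2+360\,cj^2d^2\le-0.1\,jd^2 .$$
By (7), there is an integer $h\lesssim\Delta/d^2$ such that $h$ or more resets give a far distribution.

Truncate the simulation at $O(qc)$ flips of coins in $J$, losing at most $0.01$ in acceptance probability. Lemma 7.2(ii) applies with
$$\beta=O(qc\cdot r\zeta^2/k)=O(rqd^2)=O(r^{-2}).$$
It gives $sd^2\lesssim\Delta+r^2q\Delta^2\lesssim E$. ∎

### 8.3 Constructing a plan

*Proof of Lemma 4.3.* We construct a plan with $b=0$ or $b\ge\tau$, with $w_b\ge\tau^2$ on $H$, and with $V(b,H)\lesssim r^2E$. Together with Lemma 8.2, this gives $Q\lesssim r^2\hat q=r^5q$. We use repeatedly that $[\tau^2,1]$ is covered by $O(r)$ dyadic intervals.

**Case I: $\mu(M)<1/4$ or $c\le100\tau$.** Take $b=0$ and $H=\{i\in U:\mu_i\ge\tau\}$. On $U$ we have $a_0\le\frac87a_{b_D}$, and $c|H|\le1$. So (6) gives $a_0(H)^2\lesssim E$.

Masses at most $\tau^2$ contribute at most $\tau^2\lesssim E$ to $w_0$. Applying Lemma 8.3 to each remaining dyadic class of $U\setminus H$ gives $w_0(U\setminus H)\lesssim rE$. Since $w_0(\neg U)\le8c$, it remains to show that $c\lesssim rE$.

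If $\mu(M)<1/4$, then $H$ or $U\setminus H$ has mass at least $1/8$. Consequently $c\lesssim a_0(H)^2+w_0(U\setminus H)\lesssim rE$.

Otherwise $\mu(M)\ge1/4$ and $c\le100\tau$. By (7), we may assume that $c\ge\tau^2$. Every mass in $M$ is at most $800\tau\le1/40$. Take the lightest elements of $M$ until their total mass lies in $[1/40,1/20]$, and use the rest of $M$ as a reservoir. The chosen elements fall into four dyadic classes, with $x\in\{c,2c,4c,8c\}$. One class has mass $\Omega(1)$, and the second case of Lemma 8.3 applies to it. This gives $c\lesssim E$.

**Case II: $\mu(M)\ge1/4$ and $c>100\tau$.** Take $b=b_M$. We partition the support into $O(r)$ classes. Each class $T$ will either be placed in $H$ and satisfy $a_b(T)^2\lesssim E$, or be left out and satisfy $w_b(T)\lesssim rE$. This yields $V(b,H)\lesssim r^2E$.

First consider the elements with $\mu_i\ge c/2$. There are at most $2/c$ of them, and they satisfy $(\mu_i-b)^2/17\le w_b(i)\le(\mu_i-b)^2$.

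- Those with $|\mu_i-b|>8\tau$ have $w_b\ge\tau^2$. Place them in $H$ and apply (6).
- Those with $|\mu_i-b|\le\tau^2$ have total $w_b$ at most $2\tau^4/c\le\tau^2\lesssim E$.
- Divide the others into dyadic classes of $|\mu_i-b|$, and apply Lemma 8.4.

Next consider the elements with $\mu_i<c/2$. By (1), they satisfy $c\mu_i/6\le w_b(i)\le8c\mu_i$. Those with $\mu_i\le\tau^2$ form one class, of total mass $\rho$, say. Apply Lemma 8.1 with $B=M$, $z=\hat q$ and $\delta_i=\mu_i/\sqrt{1+\hat qc\rho}$ on this class. It gives $c\rho\lesssim\Delta\sqrt{1+\hat qc\rho}$, and hence $c\rho\lesssim\Delta+E\lesssim E$.

Divide the remaining elements into classes $T$ with masses in $(x/2,x]$, where $\tau^2\le x\le c/2$.

- If $xc\le12\tau^2$, Lemma 8.3 with $B=M$ gives $w_b(T)\lesssim E$.
- If $xc>12\tau^2$ and $c|T|\le1$, then $w_b\ge\tau^2$ on $T$. Place $T$ in $H$ and apply (6).
- If $xc>12\tau^2$ and $c|T|>1$, then (6) gives $|T|^2xc^2\lesssim Ec|T|$. Hence $w_b(T)\lesssim|T|xc\lesssim E$. ∎

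*Proof of Theorem 1.2.* Suppose that an $\varepsilon$-estimator makes $q_0$ comparisons in expectation on $\mu$. Accept when its output lies in $F\pm\Delta$. Since $\varepsilon\le1/4$, a correct output on a far distribution is never accepted. We thus have an algorithm that distinguishes $\mu$ from all far distributions with error at most $1/3$.

Given any such algorithm, take the majority of a constant number of runs. Reject if the number of comparisons is about to exceed a large constant times $q_0$. By Markov's inequality, the result is a $q$-tester with $q=O(q_0)$. Lemma 4.3 gives $q_0\gtrsim Q/\log^5Q$. ∎

## 9 Equal norms and different comparison complexities

*Proof of Theorem 1.3.* Put $d=1/(n\sqrt{2s})\le1/(2n)$ and $\xi=sd^2=1/(2n^2)$. For every $s$,
$$\|\mu^{(s)}\|_2^2=\frac1n+\xi,\qquad\|\mu^{(s)}\|_3^3=\frac1{n^2}+\frac{3\xi}n .$$
Hence $t_\mu\asymp1/n$. At $\varepsilon=n^{-2}$, the sample complexity given by [Ada26] is $\Theta(n^{5/2}+n^3)=\Theta(n^3)$, and $\Delta\asymp n^{-3}$.

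Take $b=1/n$ and let $H$ be the set of perturbed elements. This plan has setup cost $O(sn^2)$ and variance $\Theta(s^2d^2/n)=\Theta(s/n^3)$. So $Q\lesssim sn^3$.

Conversely, for any center $b$, at least $s/2$ elements have $|\mu_i-b|\ge d$. Each of them has $a_b(i)\gtrsim d/\sqrt n$, and $w_b(i)\ge d^2/3$ by (1). At least half of them lie in $H$, or at least half lie outside it. Every plan therefore has
$$V(b,H)\gtrsim\min\{s^2d^2/n,\;sd^2\}\asymp s/n^3,$$
and so $Q\gtrsim sn^3$. ∎
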